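# Only Power Transformations Preserve the Axioms of Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissimilarities are usually transformed before they are clustered. Kuroda, Dreveton, Grossglauser, and Thiran showed that a hierarchical method can satisfy Kleinberg's three axioms together with permutation invariance. They also showed that such an *admissible* method remains admissible when its input is raised to a power. We prove the converse. Consider any map $\mu$ between dissimilarities on five or more items such that $T\circ\mu$ is admissible for every admissible $T$. No regularity is assumed, and each output entry may depend on the whole input. Then there is one exponent $p>0$ such that, on every input $d$ without ties, $\mu(d)$ equals $d^p$ up to a rescaling and a relabeling that no admissible method can detect. If $\mu$ is continuous, then $\mu(d)=c(d)\,d^p$ on every input. The threshold is sharp: on four items, the minimax-path transformation also preserves admissibility. When permutation invariance is dropped from the axioms, the preserving maps are exactly the weighted powers.

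## 1 Introduction

A clustering method is usually the last stage of a pipeline. Earlier stages embed the data, correct for density, or replace distances by path lengths. An axiomatic guarantee for the last stage is useful only if it survives the earlier ones.

Kleinberg (2002) proved that scale invariance, richness, and consistency are incompatible for methods that return a partition. Kuroda et al. (2026) showed that uncountably many methods returning a hierarchy satisfy these axioms and permutation invariance. They also introduced the notion of a transformation that preserves an axiom, and gave sufficient conditions for it. The power transformations $d\mapsto d^p$ meet all of these conditions, whereas their other examples meet only some. Because the conditions are merely sufficient, they leave the following question unanswered:

> *Which transformations can be placed in front of every admissible method without breaking the axioms?*

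For a transformation that applies one function to each entry, scale invariance already suggests a power law. Most transformations of interest are not of this form. Moreover, a transformation is observed only through admissible methods, which see little. They cannot refer to the labels of the items, and on some inputs they can report nothing outside a single chain of clusters. A transformation might therefore discard most of its input without ever being caught violating an axiom. On four items this really happens: the minimax-path transformation, which collapses every dissimilarity to an ultrametric, preserves admissibility.

Our main result is that it cannot happen on five or more items. On inputs without ties, every admissibility-preserving transformation is indistinguishable from a single power. Among continuous transformations, only the rescaled powers preserve admissibility. In particular, minimax paths, mutual reachability, shortest paths, and all embeddings into metric spaces each make some admissible method inadmissible.

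The proof first constructs admissible methods tailored to one value of the transformation, which turn the axioms into inequalities. Two disjoint clusters of different sizes then force a power law, and fitting such clusters requires five items. Finally, we recover the dissimilarities from an outlying item to all the others, and use them as labels to recover everything else.

### 1.1 Definitions and Notation

Let $X=[n]$, and let $E$ be the set of unordered pairs in $X$, called *edges*. A *dissimilarity* is a vector $d\in\mathbb R_{>0}^E$, with no triangle inequality required. It is *tie-free* if its entries are distinct. A permutation $\sigma$ of $X$ acts by $(\sigma d)_{\sigma e}=d_e$.

For $C\subseteq X$, let $E(C)$ be the set of edges inside $C$, and $\delta(C)$ the set of edges between $C$ and $\bar C=X\setminus C$. Let $G_C$ be the group of permutations with $\sigma C=C$. The *star* of an item $z$ is $\delta(z)$. When $z$ is understood, the remaining edges are called *inner*. A list of numbers *dominates* another if it is entrywise at least as large after both are sorted.

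A set $C$ is *nontrivial* if $2\le|C|<n$. Two sets *cross* if they intersect and neither contains the other. A *hierarchy* is a family of nonempty, pairwise noncrossing subsets of $X$ that contains $X$ and the singletons. We specify hierarchies by their nontrivial sets. A *method* maps dissimilarities to hierarchies, and a *transformation* maps dissimilarities to dissimilarities.

### 1.2 Structure of the Paper

Section 2 states the main theorem. Section 3 constructs the test methods, and Section 4 derives the theorem from them. Section 5 treats ties, four items, and the axioms without permutation invariance. Sections 6 and 7 discuss related work and open questions. The longer proofs are in the appendices.

## 2 From Sufficiency to Necessity

### 2.1 Admissible Methods

Given a partition $\mathcal C$ of $X$, a *$\mathcal C$-strengthening* of $d$ is a dissimilarity $d'$ with $d'\le d$ inside the blocks and $d'\ge d$ between them.

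**Definition 1** (Kuroda et al., 2026). A method $T$ is *admissible* if it is

1. **scale invariant:** $T(\beta d)=T(d)$ for all $\beta>0$;
2. **partition rich:** every partition is contained in some $T(d)$;
3. **partition consistent:** a partition $\mathcal C\subseteq T(d)$ is contained in $T(d')$ for every $\mathcal C$-strengthening $d'$ of $d$;
4. **permutation invariant:** $T(\sigma d)=\sigma T(d)$ for all $\sigma$.

A transformation $\mu$ *preserves admissibility* if $T\circ\mu$ is admissible whenever $T$ is.

Let $T_{\rm SL}$ be single linkage, whose clusters are the components of the graphs $\{e:d_e\le t\}$. For $r\ge0$, let $T_r(d)$ consist of the sets $C$ with $\min_{\delta(C)}d>e^r\max_{E(C)}d$. We use the following known results.

**Theorem 2** (Kuroda et al., 2026). *The methods $T_{\rm SL}$ and $T_r$ are admissible, and $d\mapsto d^p$ preserves admissibility for every $p>0$. Moreover (backbone property), for every admissible $T$ there is an $r$ such that $T_r(d)\subseteq T(d)$ for all $d$.*

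### 2.2 Rigidity of Preprocessing

**Theorem 3.** *Let $n\ge5$, and let $\mu$ preserve admissibility. There is a $p>0$ such that, for every tie-free $d$,*

*(i) $\mu(d)=c\,\sigma d^{\,p}$ for some $c>0$ and some permutation $\sigma$, which may depend on $d$;*

*(ii) $T(\mu(d))=T(d^p)$ for every admissible $T$.*

**Corollary 4.** *Let $n\ge5$. A continuous transformation preserves admissibility if and only if it has the form $\mu(d)=c(d)\,d^p$, with $p>0$ and $c(d)>0$.*

The theorem gives two quick tests, neither of which needs continuity.

- A transformation fails to preserve admissibility if it creates a tie on a tie-free input. This covers minimax paths. It also covers the mutual reachability of HDBSCAN (Campello et al., 2013) with $k\ge2$ neighbors, where the item with the largest core distance receives $k$ equal entries.
- A transformation fails if all its outputs satisfy the triangle inequality. This covers shortest paths and every embedding into a metric space.

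A particular pair $(T,\mu)$ may still be admissible, but it needs its own proof.

Without continuity, the permutation in Theorem 3(i) cannot be removed, as we now show.

**Lemma 5.** *Let $T$ be admissible, let $C\in T(d)$ be nontrivial, and let $j\in C$ and $i\notin C$. Then $d_{jk}<d_{ik}$ for some $k\in C\setminus\{j\}$.*

*Proof.* Otherwise, lower $d_{jk}$ to $d_{ik}$ for each $k\in C\setminus\{j\}$, and raise $d_{ik}$ and $d_{jk}$ to their maximum for each $k\notin C\cup\{i\}$. This strengthens the partition into $C$ and singletons. The result is fixed by the transposition $(ij)$, so its hierarchy contains the crossing sets $C$ and $(ij)C$. ∎

**Example 6.** For $d_{ij}=2^i+2^j$, Lemma 5 allows only the nontrivial clusters $\{1,\dots,k\}$. The transformation that exchanges items 1 and 2 on this input, and fixes all other inputs, therefore preserves admissibility.

## 3 Explicit Construction of Test Methods

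Throughout Sections 3 and 4, $n\ge5$ and $\mu$ preserves admissibility.

### 3.1 Logarithmic Coordinates

We identify $d$ with $x=\log d\in\mathbb R^E$, so that rescaling adds a constant, and we write $\hat x=\log\mu(d)$. Let $\operatorname{osc}(x)=\max x-\min x$. For nontrivial $C$, define

$$\operatorname{gap}_x(C)=\min_{\delta(C)}x-\max_{E(C)}x,$$

$$K_C=\Big\{y:\max_{E(C)}y\le\min_{E\setminus E(C)}y\Big\},\qquad L_C=\{y:\operatorname{gap}_y(C)\ge0\}.$$

Thus $T_r$ selects the sets with gap greater than $r$, and any method containing $T_r$ is partition rich. If $T$ is admissible, $C\in T(x)$, and $x'-x\in K_C$, then $C\in T(x')$.

Write $y\preceq_C y'$ if $y'-\sigma y\in L_C$ for some $\sigma\in G_C$. This relation is closed and transitive. For $C=X\setminus\{z\}$ the two cones coincide, and we write $K_z$ and $\preceq_z$. Explicitly, $y\preceq_z y'$ means that, for some constant $c$ and some $\sigma$ fixing $z$,

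$$y'\ge\sigma y+c\ \text{ on the star of }z,\qquad y'\le\sigma y+c\ \text{ on the inner edges.}\tag{1}$$

We need two elementary facts.

- **(F1)** If $C$ and $D$ cross, then $\operatorname{gap}_y(C)+\operatorname{gap}_y(D)\le0$. Indeed, for $a\in C\cap D$, $b\in C\setminus D$, and $b'\in D\setminus C$, the two gaps are at most $y_{ab'}-y_{ab}$ and $y_{ab}-y_{ab'}$.
- **(F2)** If $y\preceq_Cy'\preceq_Cy$, then $y'=\sigma y+c$ on $E(C)\cup\delta(C)$ for some $c$ and $\sigma\in G_C$. Indeed, the mean over $\delta(C)$ minus the mean over $E(C)$ is $G_C$-invariant. It is nonnegative on $L_C$, and vanishes there only at vectors constant on $E(C)\cup\delta(C)$.

### 3.2 The Tests

Each of the next three lemmas comes from an admissible method built around the single vector $\hat x$. The proofs are in Appendix A.

**Lemma 7.** *Let $T$ be admissible and let $C\in T(\hat x)$ be nontrivial.*

*(i) If $x'-x\in K_C$, then $C\in T(\hat x')$ and $\hat x\preceq_C\hat x'$. The same conclusion holds if $\bar C\in T(\hat x)$, $|\bar C|\ne|C|$, and $x'$ is a $\{C,\bar C\}$-strengthening of $x$.*

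*(ii) If $x'=\tau x+c$ for a permutation $\tau$, then $\hat x'=\sigma\hat x+c'$ on $E(\tau C)\cup\delta(\tau C)$, for some $c'$ and some $\sigma$ with $\sigma C=\tau C$.*

For $q\ne0$, put $\rho_v(y)=q^{-1}\sum_{a\ne v}e^{qy_{va}}$. An item $z$ is a *$q$-outlier* of $y$ if $\rho_z(y)>\rho_v(y)$ for all $v\ne z$. It is an *outlier* if this holds for some $q$. No other star dominates the star of an outlier. Two kinds of outliers are easy to recognize:

- $z$ is *remote* if every other item has an edge smaller than all edges at $z$. It is then a $q$-outlier for very negative $q$.
- $z$ is *heavy* if two of its edges are larger than all edges not at $z$. It is then a $q$-outlier for all large $q$, so at most one item is heavy.

Being remote, heavy, or a $q$-outlier passes from $y$ to $y'$ when $y\preceq_z y'$. For the last property, note that the edge $zv$ cancels in $\rho_z-\rho_v$.

**Lemma 8.** *If $z$ is an outlier of $\hat x$, then $X\setminus\{z\}\in T(\hat x)$ for some admissible $T$. Hence $x'-x\in K_z$ implies $\hat x\preceq_z\hat x'$.*

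Lemma 7 says nothing about the edges inside $\bar C$. In two cases, we can control them as well.

**Lemma 9.** *Let $A$ be an edge and $B=\bar A$.*

*(i) If $A$ is the unique smallest edge of $\hat x$ and $x'-x\in K_A$, then $\hat x'-\sigma\hat x\in K_A$ for some $\sigma\in G_A$.*

*(ii) If $\operatorname{gap}_{\hat x}(B)>0$ and $x'-x\in K_B$, then $\hat x'-\sigma\hat x\in K_B$ for some $\sigma\in G_A$.*

## 4 The Structure of a Preserving Transformation

We determine $\hat x$ on successively larger sets of inputs. Each inequality in Section 3 holds only up to an unknown permutation, and much of the work consists of identifying it. Omitted proofs are in Appendix B.

### 4.1 Anchors and the Exponent

Given an edge $A$, let $\tilde x=\hat x-\hat x_A+x_A$ be the image *normalized at $A$*. We call $x$ *anchored at $A$* if all its other entries are at least $x_A+R$, where $R$ is the following constant.

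**Lemma 10.** *There is an $R>0$ with the following properties.*

*(i) If $\operatorname{gap}_x(C)\ge R$, then $\operatorname{gap}_{\hat x}(C)>0$. Moreover, $\operatorname{gap}_{\hat x}(C)\to\infty$ uniformly as $\operatorname{gap}_x(C)\to\infty$.*

*(ii) If $x$ is anchored at $A$, then $A$ is the unique smallest edge of $\hat x$. If also $x'\ge x$ and $x'_A=x_A$, then*

$$\tilde x'\ge\sigma\tilde x\quad\text{for some }\sigma\in G_A.\tag{2}$$

*(iii) Let $X\setminus\{z\}$ be partitioned into an edge $D$ and a set $D'$. If the entries of $x$ on $D$ and on $E(D')$ are at least $3R$ below every entry at $z$, then $z$ is remote in $\hat x$.*

We call $x$ *split at $A$* if $\operatorname{gap}_x(A)\ge2R$ and $\operatorname{gap}_x(\bar A)\ge R$. We then write $x=(s,u,h)$ for its restrictions to $A$, $\delta(A)$, and $E(\bar A)$. Because $|A|\ne|\bar A|$, the two clusters can be tested independently, and the three parts decouple.

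**Proposition 11.** *There is a $p>0$ such that, after $\mu$ is replaced by $d\mapsto\mu(d)^{1/p}$, the following holds for every edge $A$. On inputs $x=(s,u,h)$ split at $A$, and modulo $G_A$,*

*(a) the restriction of $\tilde x$ to $E\setminus\{A\}$ is a continuous function of $(u,h)$ alone;*

*(b) its restriction to $\delta(A)$ depends only on $u$, and has entries in $[\min u-R_1,\max u+R_1]$ for a constant $R_1>0$;*

*(c) its restriction to $E(\bar A)$ depends only on $h$.*

By Theorem 2, the replaced transformation still preserves admissibility. **From now on we make this replacement, so that $p=1$.**

### 4.2 From One Star to All Edges

**Proposition 12.** *There is an $R_*\ge R$ with the following property. Suppose that every entry of $x$ other than $x_A$ is at least $x_A+R_*$. If $z\notin A$ is an outlier of $\hat x$, and the entries of $x$ at $z$ are distinct, then $\tilde x=\sigma x$ on the star of $z$ for some $\sigma\in G_A$ fixing $z$.*

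The distinct entries of this star label the other items. With these labels, (2) becomes an entrywise inequality, which determines the remaining edges.

**Proposition 13.** *Let $x$ be tie-free and let $A$ be an edge. If $x_A$ is replaced by a sufficiently negative number, then the resulting input $y$ satisfies $\tilde y=\sigma y$ for some $\sigma\in G_A$.*

### 4.3 Removing the Anchor

We use the elementary fact that a nonidentity permutation of at least four items moves at least four edges.

*Proof of Theorem 3(i).* Let $x$ be tie-free with largest edge $zw$. Name its endpoints so that the largest other edge meeting $\{z,w\}$ is an edge $zv$. Since $n\ge5$, there are two further edges $A_1,A_2$ at $z$. Obtain $x^i$ by lowering $A_i$ as in Proposition 13. Then $\hat x^i=\sigma_ix^i+c_i$ with $\sigma_iz\in A_i$.

Fix $q$ so large that $z$ is a $q$-outlier of both $x^i$. Then $\sigma_iz$ is a $q$-outlier of $\hat x^i$, and $x-x^i\in K_{\sigma_iz}$. By Lemma 8, $\sigma_iz$ is the $q$-outlier of $\hat x$. This item lies in $A_1\cap A_2$, so it is $z$, and $x^i\preceq_z\hat x$.

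Let $B$ be either of the two smallest inner edges, and obtain $x^B$ by lowering it as in Proposition 13. Lemma 8 gives $\hat x\preceq_z\hat x^B$. Thus $z$ is the $q$-outlier of both $x^B$ and $\hat x^B$, and the permutation relating them fixes $z$. Therefore

$$x^i\preceq_z\hat x\preceq_zx^B.$$

Use the first relation with $i=1$ to replace $\hat x$ by a shifted and relabeled copy $y$, such that $y\ge x^1$ on the star and $y\le x$ on the inner edges. The second relation gives $y\le\sigma x+c$ on the star and $y\ge\sigma x^B+c$ on the inner edges. Comparing the largest star entries gives $c\ge0$, and comparing the largest inner entries gives $c\le0$.

Hence $x_f\le x_{\sigma f}$ for every inner edge $f\ne B$. By descending induction, $\sigma$ fixes every inner edge larger than $B$. It thus moves at most two inner edges, so it is the identity. Using both choices of $B$, we obtain $y=x$ on the inner edges and $y\le x$ on the star.

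Finally, write $x^2\preceq_zy$ in the form (1). The largest star entries give $c\le0$, and the sums of the inner entries give $c\ge0$. Then $x\le\sigma x$ on the inner edges, so $\sigma$ is the identity. Thus $y\ge\max(x^1,x^2)=x$ on the star, and $y=x$. ∎

Write $\sigma_x$ for the unique permutation with $\hat x=\sigma_xx+c$. The next result proves Theorem 3(ii).

**Proposition 14.** *If $x$ is tie-free and $T$ is admissible, then $\sigma_x$ fixes every nontrivial cluster of $T(x)$.*

*Proof of Corollary 4.* Sufficiency follows from Theorem 2. For necessity, continuity extends Theorem 3(i) to all $x$. Let $U$ be the set of inputs with at most one pair of equal entries. It is dense, and it is connected because its complement is a finite union of subspaces of codimension two. On $U$ the permutation $\sigma_x$ is unique, so the relatively closed sets $\{x:\sigma_x=\sigma\}$ partition $U$. Hence $\sigma_x$ is constant. By Proposition 13 it fixes every edge, so it is the identity. Continuity extends the conclusion from $U$ to all inputs. ∎

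## 5 Extensions and Limits of the Characterization

The proofs for this section are in Appendix C.

### 5.1 Inputs with Ties

A method is *cluster-wise consistent* if a cluster $C$ survives whenever no entry on $E(C)$ increases and no entry on $\delta(C)$ decreases. Kuroda et al. (2026) verify this property for single linkage, their separation methods, and the Bryant–Berry method. For such methods, ties make no difference, even when $\mu$ is discontinuous.

**Proposition 15.** *In Theorem 3, $T(\mu(d))=T(d^p)$ holds for every $d$ if $T$ is admissible and cluster-wise consistent.*

### 5.2 Four Items

The *minimax-path transformation* $B^*$ assigns to the edge $ab$ the least $t$ such that $a$ and $b$ are connected in the graph $\{e:d_e\le t\}$. It is continuous, and $B^*(d)$ is an ultrametric whose balls form $T_{\rm SL}(d)$.

**Proposition 16.** *For $n=4$, the transformation $B^*$ preserves admissibility.*

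Here $T_0\circ B^*=T_{\rm SL}$, whereas powers leave $T_0$ unchanged. These two methods differ on the tie-free distances between the points $0,2,5,9$ of a line. Hence both parts of Theorem 3, and Corollary 4, fail for $n=4$.

### 5.3 Dropping Permutation Invariance

If methods may refer to labels, the unknown permutations disappear and the classification is much easier.

**Proposition 17.** *Let $n\ge5$. A transformation preserves the conjunction of scale invariance, partition richness, and partition consistency if and only if $\mu(d)_e=c(d)\,w_e\,d_e^{\,p}$ for all $d$ and $e$, with $p>0$, fixed weights $w_e>0$, and $c(d)>0$.*

## 6 Related Work

The closest work is Kuroda et al. (2026), from which we take the axioms, the notion of preservation, and Theorem 2. Their preservation conditions are sufficient and treat one axiom at a time. Theorem 3 gives a necessary condition and assumes only that the conjunction is preserved. The device of comparing two inputs through a common strengthening goes back to Kleinberg (2002).

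Other studies fix a method and ask which transformations leave its output unchanged. Examples include constant-shift embeddings (Roth et al., 2003) and transformations adapted to $k$-means (Kłopotek, 2022). Carlsson and Mémoli (2013) factor a class of clustering schemes into a change of metric followed by single linkage. In our setting the output may change, but the axioms must survive for every method.

Luce (1959) derived power laws for real functions between ratio scales. A closer mathematical relative is the Alexandrov–Zeeman theorem (Zeeman, 1964) and its extensions, which show that order isomorphisms of suitable cones are affine (Artstein-Avidan and Slomka, 2012; Lemmens et al., 2019). As in that literature, our exponent comes from a monotone additive function. Those theorems do not apply here. Our map need not be bijective, and it is known to respect a cone only at some points, and only up to a permutation. Our continuity argument adapts the observation of Crandall and Tartar (1980) that monotone maps commuting with the addition of constants are nonexpansive.

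## 7 Conclusion

The hierarchical axioms admit a very large class of methods, but essentially a one-parameter family of preprocessing steps that are safe for all of them. This rigidity begins at exactly five items.

We have not determined whether a discontinuous transformation can differ from a power, at an input with ties, for a method that is not cluster-wise consistent. The classification is also open for inputs restricted to metrics, and for methods required to be exact on ultrametrics. In the latter case the answer must differ, since composing any such method with $B^*$ gives single linkage.

## Appendix A. Proofs for Section 3 (Test Methods)

The methods below are visibly scale and permutation invariant. Each contains some $T_r$, and so is partition rich. It remains to check that their clusters do not cross and that they are partition consistent.

*Proof of Lemma 7.* Obtain $T'(y)$ from $T(y)$ by keeping a cluster $D$ of size $|C|$ only if $y-\sigma\hat x\in L_D$ for some $\sigma$ with $\sigma C=D$. This condition holds whenever $\operatorname{gap}_y(D)\ge\operatorname{osc}(\hat x)$, so $T'$ contains some $T_r$ by the backbone property. The condition also survives every strengthening of a partition containing $D$. Hence $T'$, and therefore $T'\circ\mu$, is admissible.

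We have $C\in T'(\hat x)$. In the second case of (i), we also have $\bar C\in T'(\hat x)$. Thus $C\in T'(\hat x')$, which proves (i). In (ii), the invariances of $T'\circ\mu$ give $\tau C\in T'(\hat x')$, so $\tau\hat x\preceq_{\tau C}\hat x'$. Exchange the roles of $x$ and $x'$, and apply (F2). ∎

*Proof of Lemma 8.* Let $z$ be a $q$-outlier, and put $r=\operatorname{osc}(\hat x)$. Add to $T_r(y)$ the set $X\setminus\{v\}$ whenever $v$ is a $q$-outlier of $y$ and $\operatorname{gap}_y(X\setminus\{v\})\ge-r$. At most one set is added, so (F1) shows that the result is a hierarchy. Each selected set $C$ remains selected when a vector of $L_C$ is added to $y$. The method is thus admissible, and Lemma 7(i) applies. ∎

*Proof of Lemma 9.* Fix $r>\max\{\operatorname{osc}(\hat x),\operatorname{osc}(\hat x')\}$.

(i) Put $\xi=\hat x-\hat x_A$. For an input $y$, write $m(C)=\max_{E(C)}y$. Call $N\supseteq C$ a *witness* for a nontrivial set $C$ if $y>m(C)+r$ on $\delta(N)$ and one of the following holds:

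- $N=C$;
- $C=\sigma A$ and $y\ge m(C)+\sigma\xi$ on $E(N)$, for some $\sigma$.

Let $T(y)$ consist of the sets that have a witness. They all have positive gap, so they do not cross.

Let $C,D\in T(y)$ be disjoint and nontrivial, with witnesses $N,N'$, where $N$ is inclusion-minimal. We claim that $N\cap D=\emptyset$. If $m(D)\le m(C)$, this holds for every witness of $C$: either $N=C$, or every edge other than $C$ that meets $N$ exceeds $m(C)$. If $m(D)>m(C)$, the same observation gives $N'\cap C=\emptyset$. Since $\delta(N\setminus N')\subseteq\delta(N)\cup\delta(N')$, the set $N\setminus N'$ is also a witness for $C$, and minimality proves the claim.

Strengthening a partition in $T(y)$ that contains $C$ therefore lowers no edge meeting $N$, except edges inside $C$. So $N$ remains a witness, and $T$ is admissible. Now $X$ is a witness for $A$ at $\hat x$, so $A\in T(\hat x')$. By the choice of $r$, its witness at $\hat x'$ must again be $X$. This is the assertion.

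(ii) Let $T(y)$ consist of $T_{2r}(y)$, the sets of size $n-2$ with gap greater than $r$, and the sets $\sigma B$ with $y-\sigma\hat x\in K_{\sigma B}$. All have positive gap.

Consistency is immediate, except for a partition $\{\sigma B,\sigma A\}$ whose first block is of the third kind. In that case $y_{\sigma A}\ge m(\sigma B)-r$. Also $\operatorname{gap}_y(\sigma A)>2r$, because $n-2\ne2$. Hence $\operatorname{gap}_y(\sigma B)>r$, so $\sigma B$ is also of the second kind and survives.

Thus $T$ is admissible and $B\in T(\hat x')$. By the choice of $r$, it is of the third kind. ∎

## Appendix B. Proofs for Section 4

Given an edge $A$, the *column* of an item $b\notin A$ consists of the two edges from $b$ to $A$. The other $n-3$ edges at $b$ are *free*.

### B.1 Proof of Lemma 10

(i) Apply the backbone property to each admissible method $T_r\circ\mu$.

(ii) Choose a chain $A=C_2\subset\dots\subset C_{n-1}$ with $|C_k|=k$. By (i), there is an $x^0$ such that every $C_k$ has positive gap in $\hat x^0$. Each edge other than $A$ lies in some $\delta(C_k)$, so $A$ is the unique smallest edge of $\hat x^0$. Take $R\ge\operatorname{osc}(x^0)$ for each of the finitely many $A$. Then $x-x^0\in K_A$ for every $x$ anchored at $A$, and both assertions follow from Lemma 9(i).

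(iii) Let $m$ be the smallest entry of $x$ at $z$. Define $x^0$ to be $m-3R$ on $D$, $m-2R$ on $E(D')$, $m-R$ between $z$ and $D'$, $m$ between $z$ and $D$, and $\max(x,m)$ between $D$ and $D'$. In $\hat x^0$, the edge $D$ is the unique smallest, and $D'$ and $D'\cup\{z\}$ have positive gaps. So $z$ is remote in $\hat x^0$. Since $x-x^0\in K_z$, Lemma 8 completes the proof. ∎

### B.2 Proof of Proposition 11

Put $B=\bar A$. All inputs in this proof are split at $A$, so $A,B\in T_0(\hat x)$.

*Independence.* Obtain $x'$ from $x$ by lowering $h$. Then $x'$ is an $\{A,B\}$-strengthening of $x$, while $x-x'\in K_A$. Lemma 7(i) gives $\hat x\preceq_A\hat x'\preceq_A\hat x$. Any two values of $h$ have a common lower bound. By (F2), the restriction of $\hat x$ to $\{A\}\cup\delta(A)$ is therefore independent of $h$, modulo $G_A$ and constants. In the same way, its restriction to $E\setminus\{A\}$ is independent of $s$. We may thus define

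$$f(s,u)=\operatorname{mean}_{\delta(A)}\hat x-\hat x_A,\qquad g(u,h)=\operatorname{mean}_{\delta(A)}\hat x-\operatorname{mean}_{E(B)}\hat x.$$

Suppose that $x$ is also anchored at $A$. Raising $u$ adds a vector of $K_A\cap K_B$. This cannot decrease $f-g$, by Lemma 9(i), and cannot increase it, by Lemma 9(ii). Hence

$$f(s,u)-g(u,h)\ \text{ is independent of }u\text{ on anchored inputs.}\tag{3}$$

*The exponent.* Given $u$ and $u'$, let $m$ be the smallest entry of either, and take $h\equiv m-R$. By (3), $f(s,u)-f(s,u')$ is the same for all $s\le m-2R$. Equivalently, $f(s,u)-f(s',u)$ does not depend on $u$. By Lemma 7(ii), it is unchanged when a constant is added to $s$, $s'$, and $u$, and it does not depend on $A$.

This difference therefore equals $\alpha(s'-s)$ for an additive function $\alpha:\mathbb R\to\mathbb R$. Lemma 7(i) shows that $\alpha$ is nondecreasing, so $\alpha(t)=pt$. Lemma 10(i) gives $p>0$. Dividing $\hat x$ by $p$, which leaves $R$ valid, we assume $p=1$.

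*Conclusions.* The mean of $\tilde x$ on $\delta(A)$ is $f(s,u)+s$, which is now independent of $s$. This removes the unknown constants in the first step, and gives the independence claims in (a) and (b). For (c), we may assume by (a) that $x$ is anchored. When $u$ is raised, (2) gives $\tilde x'\ge\sigma\tilde x$ on $E(B)$, and the means agree by (3). So equality holds there.

Suppose that $x\le x'+c$ off $A$. Lower the two $A$-coordinates until both inputs are anchored and $x_A=x'_A+c$. Lemma 9(i) and the independence of $s$ give $\sigma\tilde x\le\tilde x'+c$ off $A$. Comparing with inputs that have $u\equiv0$ gives the bounds in (b).

Finally, if $|x-x'|\le\varepsilon$ off $A$, then the inequality holds in both directions with $c=\varepsilon$. The nonnegative vector $\tilde x'+\varepsilon-\sigma\tilde x$ thus has sum at most $2\varepsilon|E|$ off $A$. This proves continuity. ∎

### B.3 Proof of Proposition 12

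**Lemma 18.** *Let $x,x'$ be anchored at $A$ with $x_A=x'_A$, and let $z\notin A$ be an outlier of $\hat x$.*

*(i) If $x'-x\in K_z$, then the star of $z$ in $\tilde x'$ dominates its star in $\tilde x$.*

*(ii) If $x'=x$ on the star of $z$, and $z$ is an outlier of $\hat x'$, then $\tilde x'=\sigma\tilde x$ on this star for some $\sigma\in G_A$ fixing $z$.*

*Proof.* (i) Write $\tilde x\preceq_z\tilde x'$ in the form (1). Both vectors have smallest inner entry $x_A$, so $c\ge0$.

(ii) Let $y=\min(x,x')$. By (2), $\tilde x\ge\sigma\tilde y$. The star of $\sigma z$ in $\tilde x$ thus dominates the star of $z$ in $\tilde y$, which by (i) dominates the star of $z$ in $\tilde x$. Since $z$ is an outlier, $\sigma z=z$, and equality holds on the star. The same argument applies to $x'$. ∎

**Lemma 19.** *Put $R_2=2R+3nR_1$. If two entries of $x$ at $z$ exceed every inner entry by at least $R_2$, then $z$ is heavy in $\hat x$.*

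*Proof.* Let the two edges join $z$ to the pair $A$, and let $m$ be the largest inner entry. Enumerate $B=\bar A$ as $b_1,\dots,b_{n-2}$ with $b_{n-2}=z$. Define $y$ to be $m$ on $A$, $\min(x,m)$ on $E(B)$, and $\ell_j=m+2R+3jR_1$ on the column of $b_j$. Then $y$ is split at $A$ and $x-y\in K_z$. It suffices to show that $z$ is heavy in $\hat y$.

Obtain $y^j$ from $y$ by lowering $A$ and $E(B\setminus\{b_j\})$ until $y^j$ is anchored at $A$ and Lemma 10(iii) applies to $b_j$, with $D=A$. That lemma still applies if all columns are changed to $\ell_j$. By Lemma 18(ii) and Proposition 11(b), the column of $b_j$ in $\tilde y^j$ therefore lies in $[\ell_j-R_1,\ell_j+R_1]$.

These intervals are disjoint. By Proposition 11(b), the vectors $\tilde y,\tilde y^1,\dots,\tilde y^{n-2}$ have the same columns up to order, so each has exactly one column in each interval. In each vector, the item with the top column is heavy, because $A$ and $B$ have positive gaps.

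Let $b_j$ be this item for $\tilde y$. Since $y^j-y\in K_{b_j}$, it is also heavy in $\tilde y^j$, where its column lies in the $j$th interval. Hence $j=n-2$. ∎

*Proof of Proposition 12.* Let $\xi$ be a vector on the star of $z\notin A$, and let $s\le\min\xi-4R$. Consider the inputs $x$ anchored at $A$, with $x_A=s$ and star $\xi$, for which $z$ is an outlier of $\hat x$. Setting all remaining entries to $\min\xi-3R$ gives one such input, by Lemma 10(iii).

By Lemma 18(ii), the multisets of column entries and of free entries of $\tilde x$ at $z$ are the same for all such inputs. We call them the *column part* and the *free part* of $F_A(\xi,s)$. By Lemma 18(i), the whole multiset $F_A(\xi,s)$ is monotone in $\xi$ under domination. We must show that both parts agree with those of $\xi$.

**Step 1: the free part is correct up to a constant.** Put $B=\bar A$ and fix $v\in B\setminus\{z\}$. For $\lambda\le t-3R$, $\ell\ge t+2R+R_2$, and $s\le\lambda-R$, define $y$ to be

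- $s$ on $A$, and $\lambda$ on $E(B\setminus\{z\})$;
- $t$ on the free edges at $z$;
- $\ell$ on the column of $v$, and $t+2R$ on all other columns.

This input is split and anchored at $A$. By Lemma 19, $v$ is heavy in $\hat y$, so its column carries the two largest entries. Let $\varphi(\lambda,t,\ell)$ be the largest free entry of $\tilde y$ at $v$. By Proposition 11(a), $\varphi$ is continuous and independent of $s$.

Also, $\varphi-s$ is the third largest entry of $\hat y$ at $v$ minus the smallest entry of $\hat y$. Apply Lemma 7(ii) with $C=X\setminus\{v\}$. It shows that $\varphi$ is independent of $(A,v,z)$, and that $\varphi(\lambda+c,t+c,\ell+c)=\varphi(\lambda,t,\ell)+c$.

Now take $s+R\le\lambda\le\min\xi-3R$ and $\ell\ge\max\xi+2R+R_2$. Define $x$ to be $\xi$ on the star of $z$, $s$ on $A$, $\lambda$ on $E(B\setminus\{z\})$, $\ell$ on the column of $v$, and $\min\xi$ elsewhere. In $\hat x$, the item $z$ is remote and $v$ is heavy. The set $B\setminus\{z\}$ has positive gap, so $vz$ is the largest free edge at $v$. The star of $v$ in $x$ equals its star in $y$ for $t=\xi_v$. Lemma 18(ii) gives $\tilde x_{vz}=\varphi(\lambda,\xi_v,\ell)$, so this number belongs to the free part of $F_A(\xi,s)$.

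Taking $\xi\equiv t$, we see that $\varphi(\cdot,t,\cdot)$ has finitely many values on the connected range of $(\lambda,\ell)$ just described. It is thus constant there. Since $s$ can be arbitrarily negative, $\varphi(\lambda,t,\ell)=t+\kappa$ for a single constant $\kappa$. Varying $v$, we conclude that if the free entries of $\xi$ are distinct, then the free part of $F_A(\xi,s)$ consists of these entries plus $\kappa$.

**Step 2: exchanging two anchors.** Let $A,A'$ be disjoint edges. Let $x$ be tie-free and split at $A'$, with every entry other than $x_A$ at least $x_A+4R$. Normalize $\tilde x$ at $A$, and let $\tilde x+\theta$ be the normalization at $A'$. Then $x_A+\theta$ is the smallest entry of $\tilde x+\theta$ on $E(X\setminus A')$. By Proposition 11(c), $\theta$ does not depend on the entries of $x$ on $\delta(A')$. We choose these entries in two ways.

First, make Lemma 19 apply to an item $b\in A'$. By Step 1, the entries of $\tilde x$ from $b$ to $X\setminus A$ are those of $x$ plus $\kappa$. In both vectors the smallest of them lies on $A'$, which has positive gap. So $\theta=-\kappa$.

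Second, make Lemma 19 apply to an item $v\notin A'$, through its two edges to $A'$. Obtain $x^\circ$ by lowering $A'$ to any value at most $x_A-4R$, and normalize $\tilde x^\circ$ at $A'$. By Proposition 11(a), $\tilde x^\circ$ and $\tilde x+\theta$ agree off $A'$ up to an element of $G_{A'}$. This element fixes $v$, which carries the two largest entries in both. Step 1, applied to $x^\circ$ with anchor $A'$, gives

$$\text{the entries of }\tilde x+\theta\text{ from }v\text{ to }X\setminus A'\text{ are those of }x\text{ plus }\kappa.\tag{4}$$

For $v\in A$, the smallest of these entries lies on $A$, so $\theta=\kappa$. Hence $\theta=\kappa=0$.

Now take $v=z\notin A\cup A'$ in the second choice, and let $\xi$ be its star. The two entries from $z$ to $A'$ are the largest free entries at $z$, in both $x$ and $\tilde x$. They therefore agree as multisets, by Step 1. Together with (4), this shows that

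$$F_A(\xi,s)\text{ and }F_{A'}(\xi,s)\text{ are rearrangements of }\xi\quad\text{for }s\le\min\xi-8R.\tag{5}$$

This applies to every $\xi$ with distinct entries whose two entries toward $A'$ exceed the others by at least $R_3=R_2+2R+2$. Indeed, let $m$ be the third largest entry of $\xi$. A suitable $x$ has distinct values in $(m+2R+1,m+2R+2)$ on the inner edges of $\delta(A')$, and distinct values in $(m,m+1)$ on the other inner edges except $A$.

**Step 3: the column part.** Fix $A$ and $s$, and let $N_r(\xi)$ count the entries above $r$ in the column part of $F_A(\xi,s)$. We claim that $N_r(\xi)\le N_r(\xi')$ whenever $\xi\le\xi'$ and each has distinct free entries.

If $\xi$ and $\xi'$ have equally many free entries above $r$, the claim follows from Step 1 and the monotonicity of $F_A$. In general, choose $r'>r$ so that $(r,r']$ contains no entry of $\xi$, $\xi'$, or $F_A(\xi,s)$. Obtain $\xi^\circ$ from $\xi$ by moving the free entries with $\xi_v\le r<\xi'_v$ to distinct values in $(r,r')$. Applying the special case twice gives

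$$N_r(\xi)=N_{r'}(\xi)\le N_{r'}(\xi^\circ)\le N_r(\xi^\circ)\le N_r(\xi').$$

Put $R_*=8R+R_3+1$. Let $\xi$ have distinct entries, and let $s\le\min\xi-R_*$. Obtain $\xi^-$ by lowering the free entries to distinct values in $(\min\xi-R_3-1,\min\xi-R_3)$. Obtain $\xi^+$ by raising two free entries to distinct values above $\max\xi+R_3$. By (5) and Step 1, the column parts of $F_A(\xi^\pm,s)$ both equal the column of $\xi$. Since $\xi^-\le\xi\le\xi^+$, the claim shows that the column part of $F_A(\xi,s)$ does too. ∎

### B.4 Proof of Proposition 13

Call $x$ *framed* by $(A,z)$ if it satisfies the hypotheses of Proposition 12. In that case put $x^*=\sigma^{-1}\tilde x$, where $\sigma$ is the unique permutation given by that proposition. Thus $x^*$ agrees with $x$ on $A$ and on the star of $z$.

Suppose also that $x$ is tie-free and that $v\notin A\cup\{z\}$ is heavy in $\hat x$. Then

$$v\text{ is heavy in }x^*,\text{ and its star in }x^*\text{ is a rearrangement of its star in }x.\tag{6}$$

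Indeed, Proposition 12 applied to $v$ shows that $v'=\sigma^{-1}v$ carries such a rearrangement in $x^*$. This star contains the entry $x_{zv'}$, so $v'=v$.

**Lemma 20.** *Let $x\le x'$ be framed by $(A,z)$, with $x_A=x'_A$ and $x'=x+t$ on the star of $z$ for a constant $t$. Then $x^*\le x'^*$.*

*Proof.* Let $z$ be a $q$-outlier of $\hat x$. For $0\le\tau\le t$, obtain $x_\tau$ by adding $\tau$ to the star of $z$. It is framed, and $x^*\preceq_zx_\tau^*$, by Lemma 8. The constant in (1) lies in $[0,\tau]$, as the smallest inner entries and the star sums show. Hence there is an $m>0$ with

$$\rho_z(x_\tau^*)-\rho_v(x^*_\tau)\ge m\qquad\text{for all }v\ne z\text{ and }\tau\in[0,t].$$

Subdivide $[0,t]$ so finely that, for consecutive points $\tau<\tau'$, we have $\rho_z(x^*_{\tau'})-\rho_z(x^*_\tau)<m$, and $\tau'-\tau$ is smaller than the distance between any two entries of $x$ at $z$. By (2), $x^*_{\tau'}\ge\sigma x^*_\tau$. The first condition forces $\sigma z=z$. The second then gives $x_{z,\sigma v}\ge x_{zv}$ for all $v$, so $\sigma$ is the identity. Thus $x^*\le x_t^*$.

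Finally, $x'^*\ge\sigma x_t^*$ by (2), and these two vectors agree on the star of $z$. Since $z$ is an outlier of $x'^*$, we again obtain $\sigma z=z$, and then $\sigma$ is the identity. ∎

**Lemma 21.** *If $x$ is tie-free and framed by $(A,z)$, then $x^*\le x$.*

*Proof.* Let $e=vw\ne A$ be an inner edge, with $v\notin A$, and put $D'=X\setminus\{v,w,z\}$. For a large number $M$, construct a tie-free $y\ge x$ in three stages:

1. Raise all inner edges other than $A$ and $e$ above $M$.
2. Add a constant to the star of $z$, until it exceeds every inner edge by $3R$.
3. Raise two edges from $v$ to $D'$ until Lemma 19 applies to $v$.

By Lemma 10(iii) with $D=e$, the input $y$ is framed by $(A,z)$. By Lemma 20, it suffices to show that $y^*_e\le x_e$.

*Case 1: $w\notin A$.* We first check that, for large $M$, at most two entries of $y^*$ are at most $x_e$. Consider the sets $A$, $e$, and a maximal chain of proper subsets of $X$ starting at $A\cup e$. By Lemma 10(i), there is an anchored $x^0$, equal to $x$ on $A$ and $e$, such that all these sets have gap greater than $x_e-x_A$ in $\hat x^0$. Every edge other than $A$ and $e$ leaves one of these sets, so it exceeds $x_e$ in $\tilde x^0$. Take $M\ge\max x^0$ and apply (2). By (6), the two small entries of $y^*$ lie on $A$ and on an edge at $v$.

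Obtain a tie-free $y'\ge y$ by raising two edges from $w$ to $D'$ until Lemma 19 applies to $w$. It is still framed by $(A,z)$. By (6), $y'^*_f=x_e$ for some edge $f$ at $w$. Lemma 20 gives $y^*_f\le x_e$. Since $f\ne A$, it is also an edge at $v$. Hence $f=e$.

*Case 2: $w\in A$.* Choose an edge $A'\subseteq D'$. Obtain $y'$ from $y$ by lowering $A'$ until $y'$ is framed by $(A',z)$, and define $y'^*$ using this frame. The item $v$ is still heavy in $\hat y'$, and Case 1 gives $y'^*_e\le x_e$.

Write $y^*\preceq_zy'^*$ in the form (1). The stars of $z$ agree, so $c\le0$. By (6), the largest inner entries of the two vectors lie at $v$ and are equal, so $c\ge0$. Hence $c=0$ and $\sigma$ is the identity. Thus $y'^*\le y^*$ on the star of $v$, where the two vectors are rearrangements of each other. They agree there, and $y^*_e\le x_e$. ∎

*Proof of Proposition 13.* Fix distinct values on $E\setminus\{A\}$, and let $x$ have these values and $x_A=s$. Call $x$ *recovered* if $\tilde x=\sigma x$ for some $\sigma\in G_A$. We use finitely many tie-free auxiliary inputs. Each has the value $s$ on $A$, and its other values do not depend on $s$. We take $s$ at least $R_*$ below all those other values.

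**Step 1: if $\hat x$ has an outlier $z\notin A$, then $x$ is recovered.** By Lemma 21, it suffices to prove $x^*_e\ge x_e$ for each inner edge $e\ne A$.

Obtain $y\le x$ by shifting the star of $z$ below $x_e$, and then lowering the inner edges other than $A$ and $e$ to at least $3R$ below this star. Lemma 10(iii) applies, with $D$ containing exactly one endpoint of $e$. So $y$ is framed by $(A,z)$, and Lemmas 20 and 21 give $y^*\le x^*$ and $y^*\le y$.

Choose $v\in e\setminus A$. Obtain $y'\le y$ by lowering the edges not at $v$, other than $A$, until Lemma 10(iii) applies to $v$. By Proposition 12, $\tilde y'$ has an entry equal to $x_e$. By (2), $y^*$ has an entry at least $x_e$. Since $y^*\le y$, this entry can only lie on $e$. Hence $x^*_e\ge y_e^*\ge x_e$.

**Step 2: if $x$ has a remote item $z$, then $x$ is recovered.** Obtain $x^+$ by raising the star of $z$, and $x^-$ by lowering the inner edges other than $A$, in each case until Lemma 10(iii) applies. Both are recovered by Step 1, so (2) gives

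$$\sigma x^-\le\tilde x\le\sigma'x^+.\tag{7}$$

Let $m$ be the smallest entry of $x$ at $z$. By the lower bound, some item has all its entries in $\tilde x$ at least $m$. By the upper bound, all items but one have an entry below $m$. So $\tilde x$ has a remote item, necessarily outside $A$, and Step 1 applies.

**Step 3: the remaining case.** If $x$ has no remote item, then the largest nearest-neighbor value is attained by exactly two items $z,w\notin A$, on their common edge. Let $m_w<m_z$ be their second smallest entries.

Define $x^-$ as before, and obtain $x^+$ by raising $zw$ to a value in $(m_w,m_z)$. Then $z$ is remote in $x^+$, so Step 2 shows that (7) holds again.

By the upper bound, every item except $\sigma'z$ and $\sigma'w$ has an entry of $\tilde x$ below $x_{zw}$, and $\sigma'w$ has two entries below $m_z$. By the lower bound, $\sigma z$ has no entry below $x_{zw}$ and at most one below $m_z$. Hence $\sigma z=\sigma'z$. Its star, sorted increasingly, differs from that of $\sigma'w$ and lexicographically exceeds all the others.

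So $\tilde x$ has a unique lexicographically largest sorted star. Its center lies outside $A$ and is a $q$-outlier for very negative $q$. Step 1 applies. ∎

### B.5 Proof of Proposition 14

Call a nontrivial set *feasible* at $x$ if some admissible method selects it there. Let $\pi(x,D)$ be the array whose $(i,j)$ entry is the $j$th smallest value of $x$ on $\delta(D)$ minus the $i$th smallest value on $E(D)$. If $y\preceq_Cy'$, then $\pi(y,C)\le\pi(y',C)$.

Let $D$ be feasible at a tie-free $x$, and put $\sigma=\sigma_x$ and $C=\sigma D$. Then $C$ is feasible at $\hat x$. Since $\mu$ preserves admissibility, $C$ is also feasible at $x$.

Let $\nu$ be $-1$ on $E(C)$, $0$ on $\delta(C)$, and $1$ elsewhere. Then $\nu\in K_C$, whereas $\nu\notin L_{D'}$ for every other set $D'$ of size $|C|$. For small $t\ge0$, the input $x_t=x+t\nu$ orders the edges as $x$ does. Put $D_t=\sigma_{x_t}^{-1}C$. By Lemma 7(i), the array $\pi(x_t,D_t)=\pi(\hat x_t,C)$ is nondecreasing in $t$.

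If $D_t$ takes the same value $D'$ at two values of $t$, this implies $\nu\in L_{D'}$, so $D'=C$. Thus $D_t=C$ for all but finitely many $t$. Letting $t\downarrow0$ gives $\pi(x,D)\le\pi(x,\sigma D)$. Repeating the argument along the finite orbit of $D$, we obtain

$$\pi(x,D)=\pi(x,\sigma D).\tag{8}$$

If all differences $x_e-x_f$ with $e\ne f$ are distinct, then (8) gives $D=\sigma D$. This proves the proposition on a dense set of inputs. For a general tie-free $x$, (8) says that the values on $E(\sigma D)$ and $\delta(\sigma D)$ are those on $E(D)$ and $\delta(D)$ plus a common shift. It suffices to show that the shift is zero.

The hierarchy $\Psi=T_{\rm SL}(x)$ is binary, and $T_{\rm SL}$ is constant near $x$. For a nontrivial $C\in\Psi$, choose $x'$ near $x$ in the dense set above, with $x-x'\in K_C$. Then $C\in T_{\rm SL}(\hat x')$, so $C\in T_{\rm SL}(\hat x)=\sigma\Psi$. Thus $\sigma\Psi=\Psi$.

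If $\sigma$ moved a nontrivial cluster of $\Psi$, it would exchange a largest such cluster with its sibling. Siblings share their smallest outgoing edge, so their shift would be zero, which is impossible without ties. Hence $\sigma$ only exchanges sibling leaves, and so it preserves the nearest-neighbor value of every item. For any feasible $D$, the smallest entry on $E(D)\cup\delta(D)$ therefore equals the smallest entry on $E(\sigma D)\cup\delta(\sigma D)$. The shift is zero. ∎

## Appendix C. Proofs for Section 5

*Proof of Proposition 15.* We keep $p=1$. For the method $T$, the conditions $C\in T(y)$ and $y\preceq_Cy'$ imply $C\in T(y')$.

Let $C\in T(\hat x)$ be nontrivial, and take a tie-free $x'\in x+K_C$. Lemma 7(i) gives $\hat x\preceq_C\hat x'$ and $C\in T(\hat x')=T(x')$. By Proposition 14, $\hat x\preceq_Cx'$. Letting $x'\to x$ gives $\hat x\preceq_Cx$, so $C\in T(x)$.

Conversely, let $C\in T(x)$ be nontrivial. The polyhedra $\sigma x+L_{\sigma C}$ and $\tau x+L_{\tau C}$ are disjoint whenever $\sigma C$ and $\tau C$ cross. Disjoint polyhedra are at positive distance, so the same holds with $x$ replaced by any nearby $x'$. Choose such an $x'$ that is tie-free and satisfies $x-x'\in K_C$.

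For $r\ge\operatorname{osc}(x')$, the method

$$y\mapsto T_r(y)\cup\{\sigma C:y\in\sigma x'+L_{\sigma C}\}$$

returns hierarchies by (F1), is admissible, and selects $C$ at $x'$. Proposition 14 and Lemma 7(i) give $x'\preceq_C\hat x$. Letting $x'\to x$ gives $x\preceq_C\hat x$, so $C\in T(\hat x)$. ∎

*Proof of Proposition 16.* Let $T$ be admissible and let $u$ be an ultrametric on four items. By Lemma 5, every pair in $T(u)$ is a ball. A triple that is not a ball has diameter $\max u$, and one of its items is at this distance from both others. Lemma 5 excludes such a triple. Hence $T(B^*(d))\subseteq T_{\rm SL}(d)$.

Let $\mathcal C\subseteq T(B^*(d))$ be a partition, and let $d'$ be a $\mathcal C$-strengthening of $d$. Each block is a single-linkage cluster of $d$, so it contains a minimax path between any two of its items. Thus $B^*(d')\le B^*(d)$ inside blocks.

For $a,b$ in different blocks, put $t=B^*(d)_{ab}$, and let $S$ be the component of $a$ in $\{e:d_e<t\}$. Every single-linkage cluster properly containing $S$ contains $b$, so $S$ is a union of blocks. Thus $d'\ge d\ge t$ on $\delta(S)$, and $B^*(d')_{ab}\ge t$.

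So $B^*(d')$ is a $\mathcal C$-strengthening of $B^*(d)$, and $T\circ B^*$ is partition consistent. It is partition rich by the backbone property, because $B^*$ fixes two-valued ultrametrics. Both invariances are immediate. ∎

*Proof of Proposition 17.* The factor $c(d)$ is invisible to scale-invariant methods. A weighted power is surjective, and it maps rescalings to rescalings and strengthenings to strengthenings. This proves sufficiency.

For necessity, fix $x$ and $z$, and let $r=\operatorname{osc}(\hat x)$. Add $X\setminus\{z\}$ to $T_r(y)$ whenever $y-\hat x\in K_z$. By (F1) this defines a method, and it satisfies the three axioms. Hence $x'-x\in K_z$ implies $\hat x'-\hat x\in K_z$. In particular, adding a constant to $x$ adds a constant to $\hat x$.

Raise a single edge $ab$, and let $\Delta$ be the change in $\hat x$. Then $\Delta\in K_a\cap K_b$, and $-\Delta\in K_v$ for every $v\notin\{a,b\}$. The first condition shows that $\Delta$ has a common value $\gamma$ on $\delta(\{a,b\})$, that $\Delta_{ab}\ge\gamma$, and that $\Delta_f\le\gamma$ for every edge $f$ disjoint from $ab$. The second, with $v\notin f\cup\{a,b\}$, gives $\Delta_f\ge\gamma$. So $\Delta$ is constant off $ab$.

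It follows that $\hat x_e-\hat x_f=h_{ef}(x_e-x_f)$ for nondecreasing functions $h_{ef}$. For distinct edges $e,f,g$, these satisfy $h_{ef}(s)+h_{fg}(t)=h_{eg}(s+t)$. The functions $h_{ef}-h_{ef}(0)$ therefore coincide and are additive, so they equal $t\mapsto pt$ for some $p\ge0$. If $p=0$, then $T_0\circ\mu$ is constant, and hence not partition rich. So $p>0$. ∎
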